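# Inductive Inference of Formal Languages from Small Positive Samples

Claude

*Autonomous unpublished manuscript*

We study inference from positive data in which the learner must be correct once a characteristic sample of polynomial size has appeared. We prove that an arbitrary indexed family has such a learner if and only if it has short telltales and satisfies a counting condition on its finite subfamilies. The learner is computable if membership is decidable. If membership is decidable in polynomial time, it runs in polynomial time with an oracle from the polynomial hierarchy. For families with polynomial-time membership whose languages have exponentially many short strings, we also characterize inference in polynomial time and data, both in general and without overgeneralization. Under stated complexity assumptions, neither the growth hypothesis nor the computational part of these latter conditions can be omitted.

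## 1. Introduction

Gold (1967) showed that the regular languages cannot be identified in the limit from positive data. Angluin (1980) determined which indexed families of recursive languages can be: those with effectively enumerable *telltales*. A telltale for a language is a finite subset that lies in no properly smaller language of the family. One motive for that work was the hope that such families would lead to computationally tractable inference problems. The theorem itself places no bound on the resources used.

A time bound on each guess means little, since a learner may postpone its work (Pitt, 1989). A standard remedy, due to Gold (1978) and de la Higuera (1997), is to require also a *characteristic sample* of polynomial size. Once this sample is present the guess must be correct, whatever other correct examples accompany it. Eyraud, Heinz, and Yoshinaka (2016) survey the variants of this definition. Samples have been bounded for particular families by Angluin (1982), Clark and Eyraud (2007), and Yoshinaka (2008), among others, and Kuriyama (2026) gives recent upper and lower bounds. We know of no counterpart of Angluin's general theorem in this setting.

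This paper gives one. Short telltales do not suffice. A second obstacle is a large collection of languages in which every short string of any one belongs to almost all the others. Theorem 1 shows that there is no third obstacle, for any family. It also shows that if any learner, even a noncomputable one, succeeds with polynomial data on a family with polynomial-time membership, then a learner within the polynomial hierarchy does.

We then consider polynomial time, for families with polynomial-time membership whose languages have exponentially many short strings. Here the search for a grammar can be eliminated entirely. Inference in polynomial time and data is possible exactly when one can choose efficiently between two proposed grammars, each accompanied by a sample (Theorem 2). It is possible without overgeneralization exactly when there are short proofs that short samples justify the guesses (Theorem 5). Theorems 3 and 4 give conditional counterexamples to variations of these results. We also show that one of Angluin's inferrable families, given by regular expressions with concatenation and Kleene plus, has no learner with polynomial data.

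Several ingredients come from elsewhere. Statement (b) of Theorem 1 is the no-clash condition of Kirkpatrick, Simon, and Zilles (2019), which captures the teaching model of Goldman and Mathias (1996); its necessity is well known. Our counting condition is a one-sided relative of conditions for query learning in Angluin (1990) and Hegedűs (1995). The use of sampling and oracles to reduce a set of candidates follows Bshouty *et al.* (1996). That labeled examples can encode a grammar is familiar (see Parekh and Honavar, 2000). With positive data the encoding must lie inside an unknown language, and we arrange this with extractors, in the spirit of the short lists of Teutsch (2014).

## 2. Definitions

Strings are binary, and are ordered first by length and then lexicographically. When an example uses further symbols, all its symbols are to be replaced by binary blocks of equal length. Polynomial bounds are nondecreasing, integer valued, and satisfy $p(n)>n$.

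A *family* assigns a nonempty language $L_i$ to every string $i$, called an *index*. These languages are its *members*. The *size* $s(L)$ of a member is the length of its least index. Let $\mathcal L_m$ be the set of members of size at most $m$, so that $|\mathcal L_m|<2^{m+1}$. A family is *recursive* if the relation $w\in L_i$ is decidable, and *feasible* if it is decidable in time polynomial in $|i|+|w|$.

A *sample* of $L$ is a nonempty finite set $T\subseteq L$. Put $\|T\|=\sum_{w\in T}(|w|+1)$. Samples $T_L$, one for each member, are *short* if $\|T_L\|\le p(s(L))$ for some polynomial $p$. A sample of $L$ *forces* $L$ if every member containing it contains $L$. Forcing samples are the characteristic samples of Angluin (1982); we reserve the latter term for the following notion.

A *learner* is any function $M$ from nonempty finite sequences of strings to indices or the symbol "?". It *has polynomial data* if there is a polynomial $p$ with the following property. Every member $L$ of size $n$ has an index $i$ and a *characteristic sample* $T$, with $\|T\|\le p(n)$, such that $M(\sigma)=i$ for every sequence $\sigma$ of at least $p(n)$ strings of $L$ that includes all of $T$. Repetitions are allowed in $\sigma$. Such a learner converges correctly on every positive presentation of every member. We do not require its earlier guesses to be consistent with the data.

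A learner has *weakly polynomial data* if $M(\sigma)$ is only required to be some name of $L$. The name may depend on $\sigma$ and may be written in another notation. Running time is measured against the total length of $\sigma$, counting one separator for each string.

## 3. Characterizing Condition for Polynomial Data

The first part of the following condition is the telltale condition with bounds on the lengths. The second says that in any collection of candidates, some positive example of one would refute a noticeable fraction of them.

**Condition 1.** There is a polynomial $p$ such that

(i) every member $L$ has a sample $T_L$, with $\|T_L\|\le p(s(L))$, such that any other member $L'\supseteq T_L$ has a string of length at most $p(s(L'))$ outside $L$, and

(ii) for every $m$ and every $\mathcal G\subseteq\mathcal L_m$ with $|\mathcal G|\ge2$, some string of length at most $p(m)$ belongs to a language of $\mathcal G$ and is missing from at least $|\mathcal G|/p(m)$ languages of $\mathcal G$.

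**Theorem 1.** *For any family the following are equivalent.*

(a) *Some learner has weakly polynomial data.*

(b) *There are short samples $T_L$ such that $T_L\cup T_{L'}\subseteq L\cap L'$ only if $L=L'$.*

(c) *Condition 1 holds.*

(d) *Some learner has polynomial data.*

*If Condition 1 holds with bound $p$, the characteristic sample of a member of size $n$ may be taken to have $O((n+1)^2p(n))$ strings, each of length at most $p(n)$. If the family is recursive, the learner may be taken to be computable. If the family is feasible, it may be taken to run in polynomial time with an oracle from the polynomial hierarchy.*

*Proof.* Clearly (d) implies (a). Assume (a) and take the characteristic samples. If $T_L\cup T_{L'}\subseteq L\cap L'$, then the guess on a sufficiently long listing of this union names both $L$ and $L'$. Thus (b) holds.

Assume (b), with bound $p$. If $L'\ne L$ contains $T_L$, then some string of $T_{L'}$ is outside $L$, which gives (i). Let $\mathcal G\subseteq\mathcal L_m$ have $g\ge2$ elements. In each pair from $\mathcal G$, one language fails to contain the sample of the other. Hence for some $L\in\mathcal G$, at least $(g-1)/2\ge g/4$ languages fail to contain $T_L$. One of the at most $p(m)$ strings of $T_L$ is missing from at least $g/(4p(m))$ of them. So Condition 1 holds with bound $4p$.

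Now assume Condition 1 with bound $p$. We first describe a procedure that, given $m$ and a set $S$ of strings, proposes at most one candidate from $\mathcal L_m$. Put $\ell=p(m)$, let $U$ be the set of strings of length at most $\ell$, and set $V=\mathcal L_m$. Repeat the following stage while $|V|\ge2$.

*Stage.* For $x\in U$, let $\delta(x)$ be the fraction of the languages in $V$ that omit $x$. Choose a set $D\subseteq U$ such that for all $x\in U$,

$$\delta(x)\ge \frac1{2\ell}\quad\Longrightarrow\quad x\in D\quad\Longrightarrow\quad\delta(x)\ge\frac1{8\ell}. \tag{1}$$

The choice is to depend only on $m$ and the outcomes of earlier stages. If $S$ meets $D$, *select* the least $x\in S\cap D$ and retain in $V$ the languages that contain $x$. Otherwise retain the languages that are disjoint from $D$.

The candidate is the language that finally remains, if there is one.

A stage that selects a string multiplies $|V|$ by at most $1-1/(8\ell)$. Consider a stage that selects none, and let $V'$ be the set retained. If $|V'|\ge2$, then (ii) gives a string $x\in U$ that belongs to a language of $V'$ and is missing from at least $|V'|/\ell$ of them. This $x$ is outside $D$, so

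$$|V'|/\ell\le\delta(x)|V|<|V|/(2\ell).$$

Thus $|V'|\le |V|/2$, as is also true when $|V'|\le1$. There are therefore at most $8\ell(m+1)$ stages.

Fix a member $L$. Let $Y_m$ be the set of strings selected when the procedure is run with $S=L$, and let $C_m$ be the resulting candidate, if any. Whenever $Y_m\subseteq S\subseteq L$, the run on $S$ is identical to the run on $L$. Indeed, by induction the two runs use the same $D$ at each stage. If $L$ misses $D$, so does $S$; otherwise the least element of $L\cap D$ is in $S$. Moreover, if $L\in\mathcal L_m$, then $L$ is never removed from $V$, and so $C_m=L$.

It remains to choose $m$. Let $\sigma$ have $t$ terms, and let $S$ be the set of them. Say that an index $j$ *undercuts* a member $C$ if $|j|\le t$, $S\subseteq L_j$, $L_j\ne C$, and every string of $L_j$ of length at most $p(|j|)$ is in $C$. The learner runs the procedure for $m=0,1,\ldots,t$. It guesses the least index of the first candidate that contains $S$ and is not undercut. If there is none, it answers "?".

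Let $L$ have size $n$. Its characteristic sample consists of $T_L$, the sets $Y_0,\ldots,Y_n$, and, for each $m<n$ for which there is one, a string of $L-C_m$ of length at most $p(n)$. This meets the stated bounds. Suppose that $S\subseteq L$ contains this sample and that $t\ge n$. For $m\le n$ the learner obtains the same candidates as in the runs on $L$.

If $m<n$ and $C_m$ exists, then $C_m\ne L$. Either the sample contains a string outside $C_m$, or the least index of $L$ undercuts $C_m$. In both cases $C_m$ is rejected. The candidate $C_n=L$ contains $S$. It is not undercut, because by (i) any $L_j\ne L$ containing $T_L$ has a string outside $L$ of length at most $p(s(L_j))\le p(|j|)$. So the learner guesses the least index of $L$, which proves (d).

By (ii), two languages in $\mathcal L_m$ are equal if they agree on all strings of length at most $p(m)$. Hence for a recursive family every step is effective, with $D=\{x\in U:\delta(x)\ge1/(2\ell)\}$.

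Finally, suppose the family is feasible. Each $D$ is defined in terms of the preceding ones, and we must prevent the quantifiers from accumulating. For a list $R$ of indices, let $\delta_R(x)$ be the fraction of its entries whose languages omit $x$. We shall always take

$$D=\{x\in U:\delta_R(x)\ge1/(4\ell)\}$$

for some list $R$ of $10^5\ell^3$ indices of length at most $m$. The *history* of a run consists of the lists used and the outcomes obtained so far. Its length is polynomial in $m$. The assertion that $j$ is the least index of a language in $V$ is then one fixed $\Pi_2^p$ predicate of $1^m$, the history, and $j$.

We use the relativized form of the theorem of Stockmeyer (1985). For any oracle $B$, the number of witnesses of polynomial length for a predicate in $\mathrm P^B$ can be approximated within a factor $1\pm\epsilon$, in deterministic time polynomial in the input length and $1/\epsilon$, with an oracle in $\Sigma_2^{p,B}$. Applied to the numerator and denominator of $\delta(x)$, it gives a function $\hat\delta(x)$ within $1/(100\ell)$ of $\delta(x)$, computable in polynomial time with a fixed oracle from the hierarchy.

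By Hoeffding's inequality and $|U|<2^{\ell+1}$, a random list from $V$ has, with positive probability, $|\delta_R-\delta|\le1/(100\ell)$ throughout $U$. So there is a list with $|\delta_R-\hat\delta|\le1/(50\ell)$ throughout $U$. The first such list can be found bit by bit with an oracle a fixed number of levels higher. It satisfies $|\delta_R-\delta|\le3/(100\ell)$, which implies (1). Testing whether $|V|\ge2$, finding the remaining index, and testing for undercutting each require only a fixed number of polynomially bounded quantifiers. ∎

*Remark.* The bound on the number of stages holds whichever element of $L\cap D$ is selected. The procedure is in effect asking superset queries, and the strings it selects carry no prearranged code. Lange and Zilles (2004) relate such queries to inference from positive data when resources are unbounded.

The *union* of two families is indexed by prefixing 0 to the indices of one and 1 to those of the other.

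**Corollary 1.** *Suppose two families have learners with polynomial data. Their union has one if and only if it satisfies part* (i) *of Condition 1 for some polynomial.*

*Proof.* We need only derive (ii). For a pair of languages it follows from (i). Among $g\ge3$ languages of size at most $m$, at least $\lceil g/2\rceil\ge2$ have size less than $m$ in the same original family. Apply (ii) for that family to them, losing a factor of 2. ∎

**Corollary 2.** *Every feasible family satisfying Condition 1 has a polynomial-time learner with polynomial data if and only if* $\mathrm P=\mathrm{NP}$.

*Proof.* If $\mathrm P=\mathrm{NP}$, the oracle in Theorem 1 is in P. Conversely, let an index that consists of a Boolean formula $\varphi$ and a satisfying assignment denote $\{\varphi\}$. Let all other indices denote the set containing only the null string. This family satisfies (b). If $\varphi$ is satisfiable, a learner with polynomial data produces a satisfying assignment from polynomially many copies of $\varphi$. ∎

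## 4. Conditions for Polynomial Time

The difficulty in Corollary 2 is that of finding an index. We now show that this difficulty disappears when the languages are large.

Call a family *rich* if there is a polynomial $b$ such that, for all $k$, every member of size $n$ has at least $2^k$ strings of length at most $b(n+k)$. Examples are the languages of patterns with at least one variable, the regular languages of exponential growth indexed by automata, and the sets of multiples of finitely many primes, written in binary.

**Lemma 1.** *There is a function $\Lambda(S,t)$, computable in time polynomial in $\|S\|+t$, whose values are lists of strings and which has the following property. Let $k\ge1$, let $X$ be any set of at least $4^k$ strings of length less than $\ell$, and let $c$ be any string of length $k$. Then there are $x,x'\in X$ such that $c\in\Lambda(S,t)$ whenever $x,x'\in S$ and $t\ge\ell$.*

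*Proof.* We use a special case of the extractor theorem of Guruswami, Umans, and Vadhan (2009). For $2\le2k\le\ell$ there are maps

$$E_{\ell,k}:\{0,1\}^\ell\times\{0,1\}^{d}\to\{0,1\}^k,\qquad d=O(\log\ell),$$

uniformly computable in polynomial time, with the following property. If the first argument is uniform on a set of at least $2^{2k}$ strings, and the second is uniform and independent, then the output is within statistical distance $1/4$ of uniform.

For $|x|<\ell$, let $\bar x=x10\cdots0$ have length $\ell$. Let $\Lambda(S,t)$ list all the strings

$$E_{\ell,k}(\bar x,u)\oplus E_{\ell,k}(\bar x',u'),$$

where $2\le 2k\le\ell\le t$, the strings $x,x'\in S$ have length less than $\ell$, and $u,u'\in\{0,1\}^d$. There are polynomially many.

The set $I$ of values $E_{\ell,k}(\bar x,u)$ with $x\in X$ contains at least three quarters of $\{0,1\}^k$. Hence $I$ meets $c\oplus I$, and $c$ is the exclusive or of two elements of $I$. ∎

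A *claim* for $L_i$ is a triple $(i,T,z)$, coded as a string, in which $T$ is a sample of $L_i$ and $z$ is arbitrary. Claims $(i,T,z)$ and $(j,T',z')$ *conflict* if $i\ne j$ and $T\cup T'\subseteq L_i\cap L_j$.

**Condition 2.** There are a polynomial $p$ and a polynomial-time procedure that chooses one claim from each unordered pair of conflicting claims, such that every member $L$ has a claim of length at most $p(s(L))$ that is chosen over every claim conflicting with it.

**Theorem 2.** *A feasible rich family has a polynomial-time learner with polynomial data if and only if it satisfies Condition 2.*

*Proof.* Suppose $M$ is such a learner, with bound $p$. Given conflicting claims $(i,T,z)$ and $(j,T',z')$, let $\sigma$ list $T\cup T'$ in order, $p(|i|+|j|)$ times over. Choose the claim whose index is $M(\sigma)$, or the lesser claim if neither index is. For a member $L$, form the claim consisting of its final index, its characteristic sample, and the null string. The index has polynomial length, since $M$ prints it on an input of polynomial length. In any conflict involving this claim, $\sigma$ is a sufficiently long sequence from $L$ containing the characteristic sample. Hence the claim is chosen.

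Conversely, assume Condition 2. On a sequence of $t$ strings forming the set $S$, say that a claim $(i,T,z)$ *survives* if it is in $\Lambda(S,t)$ and $T\subseteq S\subseteq L_i$. The survivors can be listed in polynomial time, and any two with different indices conflict. The learner guesses the index of a survivor that is chosen over all survivors with other indices. If there is none, it answers "?".

Let $L$ have size $n$, and let $c=(i,T,z)$ be its claim from Condition 2, of length $k$. Apply Lemma 1 to the strings of $L$ of length less than $\ell=b(n+2k)+1$, obtaining $x$ and $x'$. If $T\cup\{x,x'\}\subseteq S\subseteq L$ and $t\ge\ell$, then $c$ survives. It is chosen over every survivor with another index, so the guess is $i$. ∎

The next result parallels Corollary 3 of Angluin (1980). The samples need only exist; no means of finding or recognizing them is assumed.

**Corollary 3.** *Suppose a feasible rich family has short forcing samples, and $L_i\subseteq L_j$ is decidable in polynomial time. Then it has a polynomial-time learner with polynomial data.*

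*Proof.* If one of the two languages is a proper subset of the other, choose its claim. Otherwise choose the claim with the lesser index. A claim formed from the least index of $L$ and a forcing sample is always chosen. ∎

**Corollary 4.** *Allow finite intersections of members as guesses. Then every feasible rich family with short forcing samples has a polynomial-time learner with weakly polynomial data. A feasible rich family closed under nonempty pairwise intersection has such a learner if and only if it has short telltales.*

*Proof.* Guess the intersection of the languages of all survivors. Once a forcing sample of $L$ is present, each of these languages contains $L$. Two further strings ensure that one of them is $L$, as in Theorem 2.

For the second assertion, let $T$ be a telltale for $L$ and let the member $L'$ contain $T$. Then $L\cap L'$ is a member containing $T$, so it equals $L$. Thus $T$ forces $L$. The necessity of short telltales follows from Theorem 1. ∎

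## 5. Examples

**Example 1.** Neither part of Condition 1 implies the other. For nonnull $w$ let $L_w=\{0,1\}^{|w|}-\{w\}$, and let the null index denote the set containing only the null string. Any single string of $L_w$ serves in (i), since every other member containing it contains $w$. But a string of length $m$ is missing from only one of the $2^m$ languages with indices of length $m$, so (ii) fails.

On the other hand, let the null index denote $0^*$, and let every other $i$ denote $\{0^k:k\le|i|\}$. In a subset of $\mathcal L_m$, the largest language has a string of length at most $m+1$ that all the others omit. Thus (ii) holds, although $0^*$ has no telltale.

**Example 2.** Angluin (1980, Example 3) showed that the languages of regular expressions using only concatenation and Kleene plus are inferrable from positive data. With expressions as indices, this family violates Condition 1. We identify an expression with its language.

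Let $Z=(a^+b^+)^+$, the set of strings over $\{a,b\}$ that begin with $a$ and end with $b$. Let $X,C_1,\ldots,C_k$ be expressions for subsets of $Z$, where all strings of $X$ begin with $ab$. Put $G_j=ZC_jZ$. Let $w$ be $aab$ followed by a shortest string from each $G_j$. Then $w$ belongs to every $G_j$ but not to $X$. Define

$$F=(w\#)^{k-1}X\#(w\#)^k,\qquad H=(Z\#)^+\,G_1\#\cdots G_k\#\,(w\#)^+,$$

with fixed powers written out. Clearly $HF\subseteq HF^+$.

Regard strings as sequences of blocks ending in $\#$. Consider a string obtained from $HF^+$ with at least two passes through $F$, and let $x$ be the string matched by $X$ in the next to last pass. We claim that the whole string is in $HF$ if and only if $x$ is in some $G_j$.

If $x\in G_j$, match $G_j$ to $x$ and the other $G$'s to the adjacent copies of $w$. The factor $(w\#)^+$ takes the remaining $j$ copies in that pass, and $(Z\#)^+$ takes all earlier blocks. Conversely, in a match with $HF$, the factor $F$ takes the last $2k$ blocks. Since $x\ne w$, the factor $(w\#)^+$ takes $j$ blocks for some $1\le j\le k$. Then $G_j$ matches $x$. This proves the claim. In particular, $HF=HF^+$ if and only if $X\subseteq\bigcup_jG_j$.

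For $h\ge2$ take $X=ab\,a^{2h}a^+b\,ab$. Let the $C_j$ be the expressions $a^r(a^q)^+b$, where $q\le h$ is prime and $1\le r<q$. A string of $X$ escapes all the $G_j$ exactly when the length of its middle run of $a$'s is divisible by every prime up to $h$. Thus $HF$ and $HF^+$ are distinct, have size polynomial in $h$, and differ only on strings of length $2^{\Omega(h)}$. Part (ii) fails, so no learner for this family has even weakly polynomial data.

## 6. Variations of the Hypotheses

We show first that richness cannot be dropped from Theorem 2, given a sufficiently hard injective function. The counterexample consists of finite languages with small automata, and it does not depend on the notation used for guesses.

**Theorem 3.** *Assume there is an injective polynomial-time function $f$ such that no deterministic algorithm, given $r$ and $f(y)$ with $|y|=r^2$, always finds $y$ in time $2^{O(r\log r)}$. Then some feasible family of pairwise disjoint finite languages satisfies Conditions 1 and 2, but has no polynomial-time learner with weakly polynomial data, in any notation with polynomial-time membership.*

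*Proof.* For $y=y_1\cdots y_r$, where $r\ge1$ and each $y_k$ has $r$ bits, put

$$L_y=\{1^r\#f(y)\#1^k\#u:\ 1\le k\le r,\ u\in\{0,1\}^r,\ u\ne y_k\}.$$

Other indices denote the set containing only the null string. Distinct members are disjoint, so any sample is forcing, and Condition 1 follows from Theorem 1(b). Conflicting claims are claims for the same language, so choosing the lesser index satisfies Condition 2.

Suppose there is a learner as described, with bound $p$. Put $N=p(r^2)$, and let $T$ be the characteristic sample of $L_y$. Read $r$-bit strings as integers. For each $k$, at most $N$ values of $u$ occur with $k$ in $T$. The differences $|u-y_k|$ are nonzero and less than $2^r$, so together they have fewer than $Nr$ prime divisors. Hence one of the first $Nr$ primes divides none of them.

Given $r$ and $f(y)$, try all choices of primes $q_1,\ldots,q_r$ among the first $Nr$, and of residues $a_k$ modulo $q_k$. There are $2^{O(r\log r)}$ choices. For each, form

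$$S=\{1^r\#f(y)\#1^k\#u:\ 1\le k\le r,\ u\in\{0,1\}^r,\ u\not\equiv a_k \pmod{q_k}\}.$$

Run the learner on $S$ listed $N$ times, and test its guess on all $r2^r$ strings of the displayed form. If exactly one $u$ is rejected for each $k$, concatenate these values and check the result by applying $f$.

For some choice, each $q_k$ is a prime of the kind found above and $a_k\equiv y_k \pmod{q_k}$. Then $T\subseteq S\subseteq L_y$, the guess names $L_y$, and $y$ is recovered. The total time is $2^{O(r\log r)}$, contrary to assumption. ∎

Nor is it likely that Condition 1 can replace Condition 2 for rich families. A set $K$ is in the class $\mathrm S_2^p$ (Russell and Sundaram, 1998) if there is a polynomial-time test of an input $z$ and two messages of polynomial length with the following property. For $z\in K$, some first message causes acceptance against every second message. For $z\notin K$, some second message causes rejection against every first message. Cai (2007) proved that $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$.

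**Theorem 4.** *Unless $\Sigma_2^p\cap\Pi_2^p\subseteq\mathrm S_2^p$, some feasible rich family has short forcing samples, and hence satisfies Condition 1, but has no polynomial-time learner with polynomial data.*

*Proof.* Let $K\in\Sigma_2^p\cap\Pi_2^p$, with characteristic function $K(z)$. There are a polynomial $q$ and a polynomial-time predicate $R$ such that, for $e\in\{0,1\}$,

$$K(z)=e\iff\exists u\,\forall v\ R(z,e,u,v),$$

where $|u|=|v|=q(|z|)$. Put $B_z=z\#0\{0,1\}^*$, and let the index $(z,e,u)$ denote

$$B_z\cup\{z\#1euv:\ |v|=q(|z|),\ R(z,e,u,v)\text{ is false}\}.$$

Ill-formed indices are read as one fixed well-formed index. The family is feasible and rich. The string $z\#0$ forces $B_z$, and any string outside $B_z$ determines the triple $(z,e,u)$. So there are short forcing samples. Each $B_z$ is a member of size polynomial in $|z|$, and all its indices have $e=K(z)$.

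Suppose the family has a polynomial-time learner with polynomial data. Given $z$ and two messages, read the messages as lists of strings, discard strings outside $B_z$, and add $z\#0$. Run the learner on the resulting list, repeated a sufficiently large polynomial number of times. Accept if it guesses an index with $e=1$. If either message is the characteristic sample of $B_z$, the answer is $K(z)$ regardless of the other message. Hence $K\in\mathrm S_2^p$. ∎

## 7. Inference without Overgeneralization

Call a learner *safe* if, on every sequence from a member $L$, it outputs either "?" or an index of a subset of $L$. For safe learners the choice between claims can be replaced by a test of a single claim. The resulting condition is a polynomial analogue of the condition for strong-monotonic inference in Zeugmann, Lange, and Kapur (1995). It asks only that suitable samples can be verified with the help of a proof, not that they can be generated.

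**Condition 3.** There are a polynomial $p$ and a polynomial-time test on claims such that

(i) if $(i,T,z)$ is accepted, then $T$ forces $L_i$, and

(ii) every member $L$ has an accepted claim of length at most $p(s(L))$.

**Theorem 5.** *A feasible rich family has a safe polynomial-time learner with polynomial data if and only if it satisfies Condition 3.*

*Proof.* Let $M$ be such a learner. Accept the claim $(i,T,z)$ if $z$ codes a sequence whose set of terms is $T$ and on which $M$ guesses $i$. Safety gives (i). A sufficiently long listing of a characteristic sample gives (ii).

Conversely, assume Condition 3, and define survivors as in Theorem 2. Guess the index in the least accepted survivor, or "?" if there is none. If $S\subseteq L$ and $(j,T',z')$ is an accepted survivor, then $T'\subseteq L$, so $L_j\subseteq L$. The learner is therefore safe.

Let $c=(i,T,z)$ be the least accepted claim for $L$. By (ii) it has polynomial length. As in Theorem 2, it survives once $T$ and two further strings of polynomial length have appeared and $t$ exceeds a polynomial bound. Every accepted survivor then has a language containing $T$, and hence containing $L$. By safety it is a claim for $L$. Thus $c$ is the least accepted survivor, and the guess is $i$. ∎

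The family in Theorem 3 satisfies Condition 3, with every claim accepted. So under the assumption of that theorem, richness is needed here too. Under the assumption of Theorem 4, the test cannot be replaced by the mere existence of short forcing samples.

## 8. Remarks

Theorem 1 settles the question of polynomial data for all families. We have not characterized polynomial time for families that are not rich, and Theorem 3 indicates that any such characterization must account for the cost of search.

The two strings supplied by Lemma 1 may be hard to find, and there is no reason to expect them in a random sample. Theorems 2 and 5 therefore do not provide practical learning algorithms. They determine what the criterion of polynomial time and data demands of a feasible rich family: the ability to judge proposed grammars against the evidence, but no ability to discover them. A criterion meant to measure discovery must also restrict how characteristic samples are chosen, even when only positive data are allowed.
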